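# Learning from Applicants Who Were Not Randomized: Sharp Rates for Priority-Queue Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Waitlist programs often distribute several kinds of resource, and the order in which applicants and vacancies arrive decides who receives which. An applicant who is randomly moved to a higher-priority queue pushes everyone she overtakes onto a different vacancy. We ask how much these displaced applicants reveal about the relative effect of two kinds of resource when arrivals are arbitrarily endogenous. If $m$ applicants have their priority changed, instrumenting each person by her own queue gives an effective sample size of order at most $m$. We show that the optimal effective sample size for a cohort of $n$ is $\min\{n,m^{3/2}\}$ when queues are assigned independently, and $\min\{n,m^2\}$ when assignments may be correlated. Roughly $n^{2/3}$ or $n^{1/2}$ priority changes, respectively, therefore recover the rate of a fully randomized trial, even though the cohort is served in its original order. The lower bounds cover every estimator, any number of queues and every supply sequence. The upper bounds use a simple matching estimator and a checkable condition on the supply. For typical supply sequences the bounds agree up to constants, except in a logarithmic window around the transition to the parametric rate.

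## 1 Introduction

Housing programs commonly offer each vacancy to the applicant at the head of a waitlist (Kaplan, 1987). Vacancies differ in provider and neighborhood, and a program may want to know which kind works better. It is tempting to regard the resulting placements as a natural experiment, as in Oreopoulos (2003). This requires positions on the list to be unrelated to the sequence of vacancies. That can fail if applicants and supply respond to the same conditions, or if referrals are timed to anticipated openings. The latter is the selection bias studied by Blackwell and Hodges (1957).

Lee, Sundberg, Welle and Wilder (2026) address endogenous arrivals by randomizing applicants into priority queues and using each applicant's own queue as an instrument. They show that the dependence between applicants can be ignored to first order. Their treatment is whether an applicant is served at all, and changing one priority alters that status for very few people. It alters *which vacancy is received* for almost everyone in the backlog. How much information do these displacements carry?

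The question matters when a program can make only a few exceptions to its service order. Suppose that $m$ of $n$ applicants leave their default queue on average. The own-queue instrument then has variance at most $m/n$, so the variance formula of Lee et al. gives an error variance of order at least $1/m$.

We give two sets of results. First, we prove that no independent queue assignment achieves worst-case mean squared error of smaller order than $1/n+m^{-3/2}$. No allocation mechanism with $m$ exceptions, whether or not it uses queues, improves on $1/n+m^{-2}$. Second, we construct designs that attain both rates. Potential outcomes may depend in any way on the entire arrival and supply sequences. Everyone in the study cohort stays in the default queue, so their own-queue instrument is identically zero.

**Relevant literature:** We use the allocation mechanism of Lee et al. (2026), who extend the targeting and learning framework of Wilder and Welle (2025). De Chaisemartin and Behaghel (2020) analyze waitlists in which every rank is randomized. The idea of using shocks to other units as instruments is developed by Borusyak and Hull (2023). Our contribution is the minimax rate for this strategy in a queue, which is superlinear in the number of applicants moved. Li et al. (2023) and Munro (2025) use the structure of queues and markets to estimate system-wide effects under interference. Worst-case design for fixed potential outcomes is studied by Bojinov et al. (2023), Hu (2026) and Hull (2026), in settings where the experimenter chooses the treatments. Here the treatment sequence is given, and only its alignment with the applicants can be perturbed.

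Our estimator is a one-sided form of nearest-neighbor matching (Abadie and Imbens, 2006). Its analysis uses a random-walk analogue of an estimate of Davie (2007). We prove this analogue by the forward–backward martingale method of Lyons and Zheng (1988) and Föllmer, Protter and Shiryaev (1995).

## 2 Basic setup and designs with few exceptions

At time zero, at least $n$ applicants are waiting in a *default queue*. The first $n$ form the *cohort* and are indexed in order of arrival. Vacancies $j=1,\dots,N$, with $N=2n$, open one at a time and are allocated immediately. Vacancy $j$ has type $s_j\in\{0,1\}$. Further applicants, called *newcomers*, keep arriving. Let $a_j$ be the number who arrive before vacancy $j$ opens, with $a_0=0$, and write $N'=a_N$.

Each vacancy goes to the highest-priority nonempty queue, and each queue is first-in-first-out. In a program that already has need-based tiers, the default queue can be the tier that is only partly served. Experimental queues are inserted directly above it, and vacancies absorbed by needier tiers are deleted from the sequence. Nobody then overtakes an applicant from a needier tier.

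If cohort member $i$ receives vacancy $J_i$, her treatment is $Z_i=s_{J_i}$ and we observe $Y_i=Y_i^{Z_i}$. As in Lee et al., outcomes do not depend on the time of service. The estimand is
$$\psi=\frac1n\sum_{i=1}^n(Y_i^1-Y_i^0),\qquad Y_i^0,Y_i^1\in[0,1].$$
We treat arrivals, types and potential outcomes as fixed. They may be related in any way, but they do not react to the experiment's randomization.

An allocation has *exception set* $\mathcal E$ if every vacancy not given to a member of $\mathcal E$ goes to the earliest waiting applicant outside $\mathcal E$, when there is one. Write $M=|\mathcal E|$. A *design* is a distribution over allocations and their exception sets. It may depend on covariates and on the full arrival and supply sequences, but not on outcomes. A design is *independent* if it assigns applicants independently to any number of priority queues, with $\mathcal E$ the set of those placed outside the default queue. This class contains the queue-assignment policies $\theta(X)$ of Lee et al.

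For an integer $m\ge1$, define
$$R_{\rm all}(m)=\inf_{\text{designs}:\ \mathbb EM\le m}\ \inf_{\widehat\psi}\ \sup_{Y}\ \mathbb E(\widehat\psi-\psi)^2 .$$
Let $R_{\rm ind}(m)$ be the same quantity with the first infimum restricted to independent designs.

## 3 How much can a few exceptions reveal?

The exceptions cut the cohort into about $m$ blocks of length $n/m$. Each block receives a consecutive stretch of vacancies, starting at a random offset. If the offset has $L$ plausible values, we show that the block is worth at most $O(L)$ observations. Independent assignments concentrate the offset on about $\sqrt m$ values, while an arbitrary design can spread it over about $m$.

**Theorem 1 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for all $n,m\ge1$ and all arrival and supply sequences.*

1. $R_{\rm ind}(m)\ge c\,(n^{-1}+m^{-3/2})$.
2. $R_{\rm all}(m)\ge c\,(n^{-1}+m^{-2})$.
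3. *If the types have period $q$, then* $R_{\rm all}(m)\ge c/(mq)$.
4. *If a design has $\mathbb EM\le m$ and $|J_i-i|\le d$ for all served cohort members outside $\mathcal E$, then every estimator has worst-case risk at least* $c/\{m(d+1)\}$.

The last two statements identify what is needed to improve on $1/m$. The supply must be irregular, and applicants must be displaced by many positions.

## 4 How should the exceptions be used?

Fix $m\le N'$ and set $p=m/N'$. We consider two designs.

* **Independent design.** Each newcomer is *expedited* to a top queue independently with probability $p$. Set $U=0$ and $L=\lceil\sqrt m\,\rceil$.
* **Correlated design.** In addition, draw an independent $U$ uniformly from $\{0,\dots,m-1\}$. At time zero, move the $U$ applicants directly behind the cohort into a queue between the top and default queues. Set $L=m$. This design requires $n+m-1$ applicants to be waiting at time zero.

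The expected numbers of exceptions are $m$ and $(3m-1)/2$. Neither design uses the vacancy types.

**The estimator:** Call a vacancy *regular* if it does not go to an expedited newcomer. For a served cohort member $i$, look back through the regular vacancies preceding hers, and count how many occur before one of her own type is reached or the sequence runs out. Let $w_i$ be this count plus one. Define
$$\widehat\psi=\frac1n\sum_{i\le n,\ i\text{ served}}(2Z_i-1)\,w_iY_i .$$
Apart from end effects, this imputes each missing outcome from the next cohort member who received the other type. We do not assume that neighbors in line have similar outcomes. Matching helps because the centered weights are successive differences of another sequence.

**Assumption 1 (Interleaved arrivals).** For an integer $\kappa\ge2$, we have $a_j-a_{j-1}\le\kappa$ and $a_{j+\kappa}>a_j$ whenever the indices lie in $\{0,\dots,N\}$.

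**Assumption 2 (No long runs).** No run of equal types is longer than $\gamma=\lfloor n^{1/30}\rfloor$.

Both assumptions concern observed sequences. If arrivals and vacancies are independent Poisson streams with fixed rates, Assumption 1 holds with $\kappa=O(\log n)$ with high probability.

**Measuring irregularity:** Let $h_j^z$ be the number of consecutive vacancies of type $1-z$ ending at $j$. For a centering constant $\mu$, put $g_j=(h^z_j-\mu)\mathbb 1\{1\le j\le N\}$ for $j\in\mathbb Z$. With $\ell=\lceil n/m\rceil$, define
$$\Lambda=1\vee\max_{z\in\{0,1\}}\ \min_{\mu\in[0,\gamma]}\ \max_{t\in\mathbb Z}\ \frac{\big\|(g_{t+u+x})_{0\le u<\ell,\ 0\le x<L}\big\|_{\rm op}^2}{\ell+L}.$$
This index is small when no outcome pattern is strongly correlated with many shifts of the supply at once.

**Theorem 2 (Upper bound).** *Suppose Assumptions 1 and 2 hold and $m\le n^{0.7}$. Under either design,*
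$$\sup_Y\ \mathbb E(\widehat\psi-\psi)^2\le\kappa^{C}\Lambda\left(\frac1n+\frac1{mL}\right),$$
*where $C$ is an absolute constant.*

The proof writes the error as a sum of discrete derivatives evaluated along the random walk that counts expedited newcomers. Outcomes can be chosen to produce a positive error at one offset, but they then produce a compensating error at nearby offsets. The walk visits both.

For most supply sequences, $\Lambda$ is bounded unless $\ell$ and $L$ are close.

**Theorem 3 (Typical supply).** *Let the types be iid Bernoulli$(\nu)$ with $0<\nu<1$, and let $m\le n^{0.7}$. There is a constant $C_\nu$ such that, for $n\ge C_\nu$ and either design, with probability at least $1-1/n$, Assumption 2 holds and*
$$\Lambda\le C_\nu\big\{1+\min(\ell/L,\,L/\ell)\log^5 n\big\}.$$

This does not assume that supply is exogenous. The event concerns the types alone, and Theorem 2 applies on it even when arrivals and outcomes are chosen with knowledge of those types.

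**Corollary 1 (Minimax rates).** *Fix $\kappa$ and $\nu$, let $n$ be large, and suppose at least $n+n^{0.7}$ applicants are waiting at time zero. For each $m\ge1$, with probability at least $1-2/n$ over iid Bernoulli$(\nu)$ types, every arrival sequence satisfying Assumption 1 has*
$$R_{\rm ind}(m)\asymp\frac1n+\frac1{m^{3/2}},\qquad R_{\rm all}(m)\asymp\frac1n+\frac1{m^{2}},$$
*with one qualification. When $m^{3/2}/n$, respectively $m^2/n$, lies in $[\log^{-5}n,\log^5n]$, the upper bound may be larger by a factor $O(\log^5n)$.*

Thus $m=(n\log^5n)^{2/3}$ independent exceptions, or $m=(n\log^5n)^{1/2}$ correlated ones, give risk $O(1/n)$. Neither exponent can be reduced.

**Cost to applicants:** Both designs serve the cohort in its original order and delay each member by at most $M$ vacancies. At the budgets above, this is a vanishing fraction of the horizon. A program could instead randomize the order within each consecutive pair of applicants. That moves nobody by more than one position, but requires order $n$ exceptions. By Theorem 1(4), the parametric rate always requires the number of exceptions times the maximum displacement to be at least of order $n$.

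## 5 Conclusion

For comparing resources, the applicants displaced by a priority lottery carry polynomially more information than the applicants it moves. Correlating the queue assignments improves the exponent further.

Our results concern rates. We have not optimized constants or evaluated the designs numerically, and a logarithmic gap remains near the transition. The model also excludes refusals, departures and supply that reacts to the lottery. It would be useful to know whether refusals, which can realign a displaced list, reduce the exponents.

## Appendix A: How should uncertainty be reported?

Put $w_i^z=w_i\mathbb 1\{Z_i=z\}$, with $w_i^z=0$ if $i$ is unserved. Stack these weights as $\xi=n^{-1}(w^1-\mathbf 1,\ \mathbf 1-w^0)\in\mathbb R^{2n}$, and let $\Sigma=\mathbb E\,\xi\xi^\top$. The design and the observed arrival and supply sequences determine $\Sigma$. Define
$$\bar V=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq\Sigma\}.$$

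**Theorem 4 (Finite-sample intervals).** *For all arrivals, types and potential outcomes, the interval $\widehat\psi\pm\sqrt{\bar V/\alpha}$ covers $\psi$ with probability at least $1-\alpha$. Moreover, $\bar V\le2\pi\sup_Y\mathbb E(\widehat\psi-\psi)^2$.*

Coverage needs neither Assumption 1 nor Assumption 2. When Theorem 2 applies, the interval's squared length has the rate given there.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We first show that a block with few likely treatment patterns can hide a substantial part of its effect.

**Lemma 1.** *Fix disjoint blocks of $\ell_0$ cohort members. For each block $b$, fix a set $\mathcal P_b\subseteq\{0,1\}^b$ of at most $L_0$ patterns. Let $G$ count the blocks that are fully served and whose treatment vector lies in $\mathcal P_b$. Then every estimator satisfies*
$$\sup_Y\mathbb E(\widehat\psi-\psi)^2\ge\frac{\ell_0^2\,\mathbb EG}{12\,n^2L_0}.$$

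*Proof.* Draw independent uniform signs $\varepsilon_{b,v}$, for $v\in\mathcal P_b$, independently of the design. For $i\in b$, set
$$T_i^z=\sum_{v\in\mathcal P_b:\ v_i\ne z}\varepsilon_{b,v},\qquad Y_i^1=\mathbb 1\{T_i^1>0\},\qquad Y_i^0=1-\mathbb 1\{T_i^0>0\}.$$
Set all other outcomes to zero, including the observed outcomes of unserved applicants.

Let $T$ be a sum of $q\le L_0$ independent signs, one of which is $\varepsilon$. Symmetry and Hölder's inequality give
$$\mathbb E[\varepsilon\mathbb 1\{T>0\}]=\frac{\mathbb E|T|}{2q}\ge\frac{(\mathbb ET^2)^{3/2}}{2q(\mathbb ET^4)^{1/2}}\ge\frac1{\sqrt{12L_0}}.$$
For each $i\in b$, the sign $\varepsilon_{b,v}$ appears in exactly one of $T_i^0$ and $T_i^1$. Hence $\mathbb E[\varepsilon_{b,v}\psi]\ge\ell_0/(n\sqrt{12L_0})$.

Condition on the design's randomness and on any randomness used by the estimator. If block $b$ receives pattern $v$, no observed outcome involves $\varepsilon_{b,v}$. Therefore $\mathbb E[\varepsilon_{b,v}(\psi-\widehat\psi)]=\mathbb E[\varepsilon_{b,v}\psi]$. There are $G$ such signs, and they are orthonormal. Apply Bessel's inequality and remove the conditioning. The worst-case risk is at least this average risk. ∎

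*Proof of Theorem 1.* Taking $\ell_0=1$ and $\mathcal P_b=\{0,1\}$ gives the bound $1/(24n)$. Here we may count unserved members as receiving type 0 and reveal their $Y_i^0$, which only helps the estimator. This proves every claim when $64m>n$.

Otherwise, form $B=\lfloor n/\ell_0\rfloor\ge64m$ consecutive blocks of length $\ell_0=\lfloor n/(64m)\rfloor$. Then $B\ell_0\ge n/2$ and $\ell_0\ge n/(128m)$. Lemma 1 shows that
$$\mathbb EG\ge B/2\quad\Longrightarrow\quad\sup_Y\mathbb E(\widehat\psi-\psi)^2\ge c/(mL_0).\tag{1}$$

The event $\mathcal A=\{M\le4m\}$ has probability at least $3/4$. On $\mathcal A$, every cohort member $i\notin\mathcal E$ is served, and
$$\Delta_i:=J_i-i=D_{J_i}-F_i.\tag{2}$$
Here $D_j$ counts the vacancies up to $j$ given to exceptions, and $F_i=|\mathcal E\cap\{1,\dots,i\}|$. In particular, $|\Delta_i|\le4m$.

Call a block *intact* if $\mathcal A$ holds, the block contains no exception, and its members receive consecutive vacancies. An exception spoils at most two blocks: the one it belongs to, and the one whose service it interrupts. The expected number of intact blocks is therefore at least $\frac34(B-8m)\ge\frac{21}{32}B$.

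An intact block has a common offset $x_b$ and receives the pattern $(s_{i+x_b})_{i\in b}$. There are at most $8m+1$ possible patterns in general, at most $q$ in case (3), and at most $2d+1$ in case (4). Claims (2)–(4) follow from (1).

For claim (1), we may assume $m\le n^{2/3}$, since otherwise the $1/n$ bound suffices. Queues below the default receive nothing while a default applicant waits. So (2) remains true if $D_j$ counts only vacancies given to queues above the default, and we now use this definition.

Let $A_t$ count the applicants who have joined those queues before vacancy $t$, with $A_0=0$. The recursion $D_j=\min(A_j,D_{j-1}+1)$ gives
$$D_j=\min_{0\le t\le j}(A_t+j-t).$$
Changing one queue assignment therefore changes $V_i=D_i-F_i$ by at most 2. Resampling an assignment changes it with probability at most twice its probability of being non-default. The Efron–Stein inequality yields $\operatorname{Var}(V_i)\le4m$.

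On $\mathcal A$, for $i\notin\mathcal E$, we have $|\Delta_i-V_i|\le D_{i+4m}-D_{i-4m}$, where $D_j=0$ for $j\le0$. These upper bounds sum over $i$ to at most $32m^2$. Consequently,
$$\mathbb E\Big[\mathbb 1_{\mathcal A}\sum_{i\le n,\ i\notin\mathcal E}|\Delta_i-\mathbb EV_i|\Big]\le2n\sqrt m+32m^2\le34n\sqrt m .$$
Let $d_b$ be the average of $\mathbb EV_i$ over block $b$. An intact block contributes at least $\ell_0|x_b-d_b|$ to the sum. So in expectation at most $B/8$ intact blocks have $|x_b-d_b|>544\sqrt m$. Take $\mathcal P_b$ to be the patterns with offsets within $544\sqrt m$ of $d_b$. Then $\mathbb EG\ge B/2$ and $L_0=O(\sqrt m)$, and (1) completes the proof. ∎

### B.2 Proof of Theorem 2

Write $A\lesssim B$ if $A\le\kappa^CB$ for an absolute constant $C$. We always have $\sum_iw_i^z\le n+U\le2n$, so $|\widehat\psi-\psi|\le3$. We may therefore assume $n\ge\kappa^{100}$. We may also assume $3\ell<n$, since otherwise $m$ is bounded.

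Assumption 1 gives $\lfloor j/\kappa\rfloor\le a_j\le\kappa j$. It follows that
$$\ell\ge n^{0.3},\qquad p\lesssim n^{-0.3},\qquad p\kappa\le\tfrac12,\qquad1\lesssim p\ell\lesssim1.$$

Let $\eta_k$ indicate that newcomer $k$ is expedited, and define
$$S_k=\sum_{k'\le k}\eta_{k'},\qquad W_k=U+S_k,\qquad X_j=W_{a_j},\qquad\zeta_k=\frac{S_k-pk}{\sqrt{pk}}.$$
Let $t_k=\min\{j:a_j\ge k\}$ be the first vacancy after newcomer $k$ arrives. Put $k_0=a_\ell$, so that $pk_0\gtrsim1$. For a function on $\mathbb Z$, write $\nabla G(x)=G(x)-G(x-1)$.

We use two lemmas. The first captures the cancellation along the walk.

**Lemma 2.** *For deterministic functions $G_k$, with all sums over $k_0\le k\le N'$,*
$$\mathbb E\Big(\sum_k\eta_k\nabla G_k(W_k)\Big)^2+\mathbb E\Big(p\sum_k\nabla G_k(W_k)\Big)^2\lesssim p\sum_k\sum_x\omega_k(x)\{G_k(x)^2+G_k(x-1)^2\},$$
*where $\omega_k(x)=(N'/k)^{1/4}\,\mathbb E[(1+\zeta_k^2)\mathbb 1\{W_k=x\}]$.*

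*Proof.* Condition on $U$. For functions $\Psi_k$, set
$$\mathsf F(\Psi)=\sum_k(\eta_k-p)\Psi_k(W_{k-1}),\qquad\mathsf B(\Psi)=\sum_k(\eta_k-p)\Psi_k(W_k).$$
The first sum has martingale increments, so
$$\mathbb E\,\mathsf F(\Psi)^2\le p\sum_k\mathbb E\{\Psi_k(W_k)^2+\Psi_k(W_k-1)^2\}.$$
Split the second as
$$\mathsf B(\Psi)=\sum_k\Big(\eta_k-\frac{S_k}k\Big)\Psi_k(W_k)+\sum_k\sqrt{\frac pk}\,\zeta_k\Psi_k(W_k).$$
Exchangeability gives $\mathbb E(\eta_k\mid S_k,\eta_{k+1},\dots,\eta_{N'})=S_k/k$, so the terms of the first part are orthogonal. Its second moment is at most $\sum_k\mathbb E[(S_k/k)\Psi_k(W_k)^2]$, and $S_k/k\lesssim p(1+\zeta_k^2)$ because $pk\gtrsim1$.

By Cauchy–Schwarz, the square of the second part is at most
$$p\Big(\sum_kk^{-3/4}\Big)\sum_kk^{-1/4}\zeta_k^2\Psi_k(W_k)^2\le4p\sum_k(N'/k)^{1/4}\zeta_k^2\Psi_k(W_k)^2 .$$
Averaging over $U$ gives $\mathbb E\,\mathsf B(\Psi)^2\lesssim p\sum_{k,x}\omega_k(x)\Psi_k(x)^2$. The lemma follows from the identities
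$$\sum_k\eta_k\nabla G_k(W_k)=\frac{\mathsf B(G)-\mathsf F(G)}{1-p},\qquad p\sum_k\nabla G_k(W_k)=\sum_k\eta_k\nabla G_k(W_k)-\mathsf B(\nabla G).\qquad∎$$

The second lemma quantifies the spread of the offset.

**Lemma 3.** *Under either design, for $k_0\le k\le N'$,*
$$\omega_k(x)\lesssim\Big(\frac nk\Big)^{3/4}\frac1L\Big(1+\frac{|x-pk|}L\Big)^{-2}\mathbb 1\{x\ge0\}.$$

*Proof.* Put $\sigma=\sqrt{pk}$. Then $1\lesssim\sigma\le L$ and $\mathbb E\zeta_k^4\le3+\sigma^{-2}\lesssim1$.

For the independent design, start from the standard binomial bound $\mathbb P(S_k=x)\lesssim1/\sigma$. If $|x-pk|\ge4$, unimodality also gives
$$\mathbb P(S_k=x)\lesssim\frac{\mathbb P(|S_k-pk|\ge|x-pk|/2)}{|x-pk|}\lesssim\frac{\sigma^4}{|x-pk|^5}.$$
Together these give $\mathbb P(S_k=x)\lesssim\sigma^{-1}(1+|x-pk|/\sigma)^{-4}$. Now use $\sigma\le L$ and $\sigma^{-1}\le2(N'/k)^{1/2}/L$.

For the correlated design,
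$$\omega_k(x)=(N'/k)^{1/4}L^{-1}\,\mathbb E[(1+\zeta_k^2)\mathbb 1\{x-L<S_k\le x\}].$$
The expectation is at most 2. If $|x-pk|>2L$, the event implies $|\zeta_k|\ge|x-pk|/(2L)$. The fourth-moment bound then makes the expectation $\lesssim L^2/|x-pk|^2$. ∎

*Proof of Theorem 2.* Fix $z$, and let $\mu$ and $g$ attain the minimum in the definition of $\Lambda$. Put $y_i=Y_i^z$, extended by zero outside $\{1,\dots,n\}$. Since $\ell\le2n/m$ and $L\le m$, it suffices to show
$$\mathbb E\Big(\sum_{i=1}^n(w_i^z-1)y_i\Big)^2\lesssim n\Lambda(1+\ell/L)+\ell^2.\tag{3}$$

*Step 1: a good event.* Say that an expedited newcomer $k$ is *due* at vacancy $t_k$. Put $\rho=30\gamma\le\ell$. Let $\mathcal G$ be the event that $S_{N'}\le n/2$ and that at most nine newcomers are due within any $\rho+1$ consecutive vacancies. Chebyshev's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le16m/n^2+N\{\kappa(\rho+1)p\}^{10}\lesssim1/n .$$
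Thus $\mathcal G^c$ contributes $\lesssim n$ to (3). On $\mathcal G$ the whole cohort is served.

Vacancy $j'$ goes to the top queue exactly when, for some $t\le j'$, at least $j'-t+1$ newcomers are due in $[t,j']$. In that case we may take $t$ to be the start of the run of top-queue vacancies containing $j'$, and the recipient is then due in $[t,j']$. On $\mathcal G$, every such $t$ satisfies $j'-t\le8$.

It follows that the top-queue vacancies in $[j-\rho+8,j]$ are determined by, and given to, newcomers due in $[j-\rho,j]$. There are at most nine of them. If $j>\rho$, Assumption 2 puts at least ten vacancies of type $z$ in $[j-\rho+8,j]$. Hence, on $\mathcal G$, runs of type $1-z$ among regular vacancies have length at most $\rho$.

*Step 2: summation by parts.* Work on $\mathcal G$. Let $H_r$ be the number of consecutive regular vacancies of type $1-z$ ending at the $r$th regular vacancy, with $H_0=0$. Member $i$ receives regular vacancy number $i+U$, so
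$$w_i^z-1=H_{i+U-1}-H_{i+U}.$$
In particular, $\sum_{i\le3\ell}w_i^z\le3\ell+\rho$. The first $3\ell$ terms of the sum in (3) therefore total at most $4\ell$ in absolute value. We may set $y_i=0$ for $i\le3\ell$.

Let $\delta_i=y_{i+1}-y_i$, so that $|\delta_i|\le1$ and $\sum_i\delta_i=0$. A regular vacancy $j$ has rank $j-S_{a_j}$ among regular vacancies. Define $\widehat g_j=H_{j-S_{a_j}}-\mu$ if $j$ is regular, and $\widehat g_j=0$ otherwise. Summation by parts gives
$$\sum_{i=1}^n(w_i^z-1)y_i=\sum_{j=1}^N\widehat g_j\,\delta_{j-X_j}.\tag{4}$$

*Step 3: removing interactions between expedited newcomers.* If nobody is expedited, then $\widehat g=g$. If only newcomer $k$ is expedited, write $\widehat g_j=g_j+e_k(j)$. By Assumption 2, the deterministic function $e_k$ is supported on $[t_k,t_k+\gamma]$ and bounded by $\gamma$ in absolute value. Define
$$I=\sum_{j=1}^N\Big\{g_j\delta_{j-X_j}+\sum_k\eta_ke_k(j)\delta_{j-W_k}\Big\}.$$

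Call $j$ *simple* if at most one newcomer is due in $[j-\rho,j]$. For simple $j$, Step 1 shows that the only possible top-queue vacancy in $[j-\rho+8,j]$ is that newcomer's due vacancy. The last $2\gamma+2$ vacancies up to $j$ then determine $\widehat g_j$, since they include two of type $z$ or reach the start of the sequence. So $\widehat g_j=g_j+\sum_k\eta_ke_k(j)$. Also, $X_j=W_k$ whenever $\eta_ke_k(j)\ne0$. The $j$th terms of $I$ and (4) therefore agree. For any other $j$, both terms are $O(\gamma)$ on $\mathcal G$.

Let $\Pi$ count pairs of expedited newcomers due at most $\rho$ apart. At most $(\rho+1)\Pi$ vacancies are not simple. Expanding $\Pi^2$ according to whether two pairs share zero, one or two newcomers gives
$$\mathbb E\Pi^2\lesssim(n\rho p^2)^2+n\rho^2p^3+n\rho p^2\lesssim\gamma^2n^{0.8}.$$
On $\mathcal G$, the difference between (4) and $I$ is $O(\gamma^2\Pi)$. Its contribution to (3) is $\lesssim\gamma^6n^{0.8}\le n$. It remains to bound $\mathbb EI^2$, which we do without restricting to $\mathcal G$.

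*Step 4: averaging over $\ell$ vacancies.* Define
$$f_j(x)=g_jy_{j-x},\qquad\Gamma_k(x)=\sum_je_k(j)y_{j-x},$$
$$\bar f_j=\frac1\ell\sum_{u=0}^{\ell-1}f_{j+u},\qquad\phi_j=\sum_{u=0}^{\ell-1}\Big(1-\frac{u+1}\ell\Big)f_{j+u}.$$
Then $g_j\delta_{j-x}=-\nabla f_j(x)$ and $f_j=\bar f_j+\phi_j-\phi_{j+1}$.

Because $y_i=0$ for $i\le3\ell$, both $\bar f_j$ and $\phi_j$ vanish on $x\ge-\ell$ when $j\le\ell$. The same holds for $\Gamma_k$ when $t_k\le\ell$. Also $\phi_{N+1}=0$. Summation by parts therefore gives
$$\sum_j\{\nabla\phi_j(X_j)-\nabla\phi_{j+1}(X_j)\}=\sum_j\{\nabla\phi_j(X_j)-\nabla\phi_j(X_{j-1})\}=\sum_k\eta_k\nabla\nabla\phi_{t_k}(W_k).$$
Consequently,
$$-I=\sum_{j=\ell+1}^N\nabla\bar f_j(W_{a_j})+\sum_{k>k_0}\eta_k\nabla\nabla\phi_{t_k}(W_k)+\sum_{k>k_0}\eta_k\nabla\Gamma_k(W_k).\tag{5}$$
Apply Lemma 2 to the three sums, with $G_k$ equal to $p^{-1}\sum_{j>\ell:\,a_j=k}\bar f_j$, to $\nabla\phi_{t_k}$ and to $\Gamma_k$, respectively. Since $|\Gamma_k|\le2\gamma^2$, the third sum has second moment
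$$\lesssim p\gamma^4\sum_k(N'/k)^{1/4}\lesssim m\gamma^4\le n.$$

*Step 5: using irregularity of supply.* Both $\ell\bar f_j$ and $\phi_j$ have the form
$$\Phi_j(x)=\sum_{u=0}^{\ell-1}b_u\,g_{j+u}\,y_{j+u-x},$$
with coefficients $|b_u|\le1$ that do not depend on $j$. In the first two sums of (5), each $k$ is paired with at most $\kappa$ indices $j$, and conversely. Every such pair has $j>\ell$ and $|k-a_j|\le\kappa$, so $k\gtrsim j$. By Lemmas 2 and 3 and $p\ell\gtrsim1$, each of these sums has second moment
$$\lesssim\frac pL\sum_{j=\ell+1}^N\ \sum_{x\ge-2}\Big(\frac nj\Big)^{3/4}\Big(1+\frac{|x-pa_j|}L\Big)^{-2}\Phi_j(x)^2.\tag{6}$$

Substitute $r=j-x$. A term can be nonzero only if $2\ell<r\le n$, and then $j\ge r-2\ge r/2$. For fixed $r$,
$$\Phi_j(j-r)=\sum_{u=0}^{\ell-1}v_u\,g_{j+u},\qquad v_u=b_uy_{r+u}.$$
The vector $v$ does not depend on $j$, and $\|v\|^2\le\ell$. By the definition of $\Lambda$, the sum of $\Phi_j(j-r)^2$ over any $L$ consecutive values of $j$ is at most $\Lambda(\ell+L)\ell$.

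Partition the values of $j$ into such windows. The quantity $j-pa_j-r$ increases by at least $1/2$ with each step in $j$. So the maxima of $(1+|j-pa_j-r|/L)^{-2}$ over the windows have a bounded sum. Hence (6) is
$$\lesssim\frac pL\,\Lambda(\ell+L)\ell\sum_{r=1}^n(n/r)^{3/4}\lesssim n\Lambda(1+\ell/L).$$
This proves (3). ∎

### B.3 Proof of Theorem 3

We bound the matrix norm by a trigonometric sum, a standard device for random Toeplitz matrices (see Meckes, 2007). Constants may depend on $\nu$.

Choose $q=\lceil C\log n\rceil$ so that $\max(\nu,1-\nu)^q\le n^{-4}$. With probability $1-O(n^{-3})$, no run has length $q$. For large $n$ we have $q\le\gamma$, so Assumption 2 holds on this event.

Fix $z$. For $j\ge q$, the variable $h_j^z\wedge q$ depends only on $s_{j-q+1},\dots,s_j$. Let $\mu\in[0,q]$ be its mean, and put
$$\check g_j=(h_j^z\wedge q-\mu)\mathbb 1\{q\le j\le N\}.$$
On the event above, $\|g-\check g\|_1\le q^2$. Replacing $g$ by $\check g$ therefore changes each operator norm in the definition of $\Lambda$ by at most $q^2\le\sqrt\ell$.

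The variables $\check g_j$ are centered, are bounded by $q$, and have variance $O(1)$. Their covariances decay geometrically. Indeed, $h_{j+r}^z\wedge q\wedge r$ is independent of $\check g_j$, and it differs from $h_{j+r}^z\wedge q$ by at most $(h_{j+r}^z-r)_+$, whose $L^2$ norm decays geometrically in $r$.

Partition $\mathbb Z$ into segments $b$ of length $d=\max\{\min(\ell,L),q\}$, and define
$$P_b(\theta)=\Big|\sum_{j\in b}\check g_je^{\mathrm ij\theta}\Big|^2 .$$
Summability of the covariances gives $\mathbb EP_b(\theta)\le Cd$. Within a segment, each residue class modulo $q$ contains at most $2d/q$ independent terms. Hoeffding's inequality, applied to each class, gives $P_b(\theta)\le Cq^4d$ with probability at least $1-n^{-20}$.

Truncate the $P_b(\theta)$ at this level. The even-numbered segments are independent, as are the odd-numbered ones. A Chernoff bound then shows that, for any stretch of at most $(\ell+L)/d+2$ consecutive segments,
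$$\sum_bP_b(\theta)\le C(\ell+L+q^4d\log n)\tag{7}$$
with probability $1-O(n^{-19})$. Only $O(n)$ maximal stretches meet $\{1,\dots,N\}$, and the left side has derivative $O(n^3q^2)$ in $\theta$. A union bound over these stretches and a grid of $n^4$ frequencies makes (7) hold for all stretches and all $\theta$, with probability $1-O(n^{-14})$.

Let $T=(\check g_{t+u+x})_{u,x}$ be one of the matrices, transposed if necessary so that it has $\min(\ell,L)\le d$ columns. Each row involves at most two segments, and the whole matrix involves one stretch of the kind above. Splitting $\check g$ by segment and applying Parseval's identity gives
$$\|Tv\|^2\le2\int_0^{2\pi}\Big|\sum_uv_ue^{\mathrm iu\theta}\Big|^2\sum_bP_b(\theta)\,\frac{d\theta}{2\pi}\le C(\ell+L+d\log^5n)\|v\|^2 .$$
Finally, $d\le\min(\ell,L)+q$, and $q\log^5n\le n^{0.3}\le\ell$ for large $n$. Divide by $\ell+L$ and take a union bound over $z$. ∎

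### B.4 Proof of Corollary 1

The lower bounds are Theorem 1. Both risks are nonincreasing in $m$, so it suffices to prove the upper bounds for $m\le n^{0.7}$. Use the independent design with parameter $m$ and the correlated design with parameter $\lceil m/2\rceil$. Each has $\mathbb EM\le m$. The ratio $L/\ell$ is of order $m^{3/2}/n$ for the first and $m^2/n$ for the second. By Theorem 3, $\Lambda=O(1)$ outside the stated windows and $\Lambda=O(\log^5n)$ inside them. Apply Theorem 2. ∎

### B.5 Proof of Theorem 4

Let $y=(Y^1,Y^0)\in[0,1]^{2n}$, so that $\widehat\psi-\psi=\xi^\top y$. Every feasible $D$ has nonnegative entries. Hence
$$\mathbb E(\widehat\psi-\psi)^2=y^\top\Sigma y\le y^\top Dy\le\operatorname{tr}D,$$
and Markov's inequality gives coverage.

By semidefinite duality, $\bar V=\max\{\operatorname{tr}(\Sigma X):X\succeq0,\ X_{ii}=1\}$. Nesterov (1998) shows that, for positive semidefinite $\Sigma$, this maximum is at most $\frac\pi2\max_{v\in\{\pm1\}^{2n}}v^\top\Sigma v$. Every sign vector is a difference of two vectors in $\{0,1\}^{2n}$. The triangle inequality for the seminorm $(v^\top\Sigma v)^{1/2}$ therefore gives $v^\top\Sigma v\le4\sup_{y\in[0,1]^{2n}}y^\top\Sigma y$, which proves the second claim. ∎
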